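\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\at}[1]{\mathit{#1}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\title{Characterizing Stable Models of Logic Programs with Arbitrary Constraint Atoms by a Nearly Optimal Number of Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen, You and Yuan characterized the stable models of logic programs with constraint atoms by a generalized Gelfond-Lifschitz transformation and, for basic programs, by a translation into normal programs. For a constraint atom with $n$ atoms and $m$ admissible solutions, the former may introduce almost $m$ rules and the latter almost $m^{\log_2 3}$. We show that $O(n+\sqrt{mn}\log^4(m+1))$ rules suffice, and so do $O(2^{n/2})$. The rules are normal, may have long bodies, and depend on neither the program nor the interpretation. They turn any finite propositional disjunctive program, with finite constraint atoms in heads and bodies, into an ordinary program whose stable models correspond one-to-one to those of the original. Negated constraint atoms are counted as their complements. In the worst case, the second bound is optimal up to a constant factor, and for $n\le m\le 2^{n-1}$ the first is optimal up to a factor polylogarithmic in $m$. The construction rests on a new characterization of conditional satisfaction by linear hash functions.
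\end{abstract}

\section{Introduction}

Aggregates, weight constraints and table constraints in answer set programming can all be viewed as {\em constraint atoms}, or c-atoms \cite{MT04}. A c-atom $A=(A_d,A_c)$ consists of a finite set $A_d$ of atoms and a family $A_c$ of its subsets, the admissible solutions. Throughout, $n=|A_d|$ and $m=|A_c|$.

When a c-atom takes part in recursion, its truth in a candidate model $I$ is not enough to justify a rule. Son, Pontelli and Tu \cite{SPT07} require {\em conditional satisfaction}: every set between the atoms derived so far and $I$ must satisfy the c-atom. Shen, You and Yuan \cite{SYY09} proved that this semantics can be obtained from a reduct. They represent $A$ by the collection $A_c^*$ of maximal intervals inside $A_c$, and define a new atom by one rule for each interval relevant to $I$. Their reduct also gives a semantics to disjunctive programs. For basic programs, using all of $A_c^*$ gives a translation into normal programs.

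The size of these characterizations is measured in \cite{SYY09} by the number of rules, and is bounded in terms of $|A_c^*|$. This number can be large. The reduct may have $\Omega(2^n/\sqrt n)$ rules for one c-atom, and the translation $\Omega(3^n/n)$ (Example~\ref{ex-large}). Decision trees and known results on hazard-free circuits give $O(mn)$ and $O(2^n/n)$ rules, respectively (Section~\ref{sec-rel}). These are the best earlier general bounds known to us.

In this paper we obtain the same stable models with roughly the square root of these numbers of rules, and show that little further saving is possible. Our contributions are the following.
\begin{itemize}
\item
Conditional satisfaction of any c-atom can be expressed by $3m$ normal rules, by $O(2^{n/2})$ normal rules and, if $m\ge n\ge2$, by $O(\sqrt{mn}\log^4m)$ normal rules (Theorem~\ref{th-main}). The last bound is the main result. The total length of those rules is $O(mn\log^3m)$, close to that of the table of $A_c$.
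\item
With these rules, the {\em standard} Gelfond-Lifschitz transformation yields the semantics of \cite{SYY09} for every finite propositional disjunctive program with c-atoms in heads and bodies (Theorem~\ref{th-tr}). As in \cite{SYY09}, negated c-atoms are first replaced by their complements.
\item
The three bounds determine the worst-case number of normal rules up to a constant factor when $m\le n$, up to a constant factor as a function of $n$ alone, and up to a factor $O(\log^{4.5}m)$ when $n\le m\le2^{n-1}$ (Theorem~\ref{th-lower}). The exponent $1/2$ of $m$ stays optimal even if the rules may depend on $I$ (Theorem~\ref{th-lower-red}).
\end{itemize}

Section~\ref{sec-pre} fixes the terminology. Section~\ref{sec-mod} introduces our representation of c-atoms and states the upper bounds, and Section~\ref{sec-char} develops the characterization behind the main one. Section~\ref{sec-GL} applies the representation to programs, and Section~\ref{sec-low} gives the lower bounds. Related work and open problems are discussed in Sections~\ref{sec-rel} and~\ref{sec-con}. All proofs are in the Appendix.

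\section{Preliminaries}
\label{sec-pre}

Programs are finite and propositional, and $|P|$ is the number of rules of $P$. Domains of c-atoms are finite and nonempty. We write $\log$ for $\log_2$, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A set $I$ of atoms {\em satisfies} a c-atom $A$, written $I\models A$, if $I\cap A_d\in A_c$. A {\em disjunctive constraint program} $P$ consists of rules
\[H_1\vee\dots\vee H_k\leftarrow B_1,\dots,B_p,\naf c_1,\dots,\naf c_q\qquad(k\ge1),\]
where each $H_i$ and $B_i$ is an atom or a c-atom, and each $c_i$ is an atom. A negated c-atom is assumed to have been replaced by its complement $(A_d,2^{A_d}\setminus A_c)$, and our bounds then refer to the complement. A program without c-atoms is {\em ordinary}, and an ordinary program with $k=1$ in every rule is {\em normal}. A set written in a body stands for the conjunction of its members. $At(P)$ is the set of atoms in $P$, including those in domains of c-atoms.

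For an ordinary program $P$, the standard transformation $P^M$ deletes each rule containing $\naf c$ with $c\in M$, and then all remaining negative literals. $M$ is {\em stable} if it is a minimal model of $P^M$ \cite{GL88,GL91}. By minimality, each atom of a stable model $M$ occurs in the head of a rule whose body is true in $M$.

For $R\subseteq I$, the {\em interval} $[R,I]$ is $\{S:R\subseteq S\subseteq I\}$, and the atoms of $I\setminus R$ are its {\em free} atoms. $R$ {\em conditionally satisfies} $A$ with respect to $I$, written $R\models_IA$, if $[R\cap A_d,I\cap A_d]\subseteq A_c$ \cite{SPT07}. Let $A_c^*$ be the collection of maximal intervals contained in $A_c$. The least element of a member of $A_c^*$ containing $I\cap A_d$ is a {\em satisfiable set} of $A$ with respect to $I$. Since every interval inside $A_c$ extends to a maximal one, for $R\subseteq I$ we have \cite[Theorem 6.1]{SYY09}
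\begin{equation}
\label{eq-sat}
R\models_IA\iff R\mbox{ includes a satisfiable set of $A$ with respect to }I.
\end{equation}

\begin{definition}[\cite{SYY09}]
\label{def-gl}
The {\em generalized Gelfond-Lifschitz transformation} $P^I$ is formed as follows.
\begin{enumerate}
\item
Each rule with a negative literal or a body c-atom that is false in $I$ is deleted. The negative literals of the other rules are deleted.
\item
A body c-atom $A$ becomes a new atom $\theta_A$, with a rule $\theta_A\leftarrow W$ for each satisfiable set $W$ of $A$ with respect to $I$.
\item
A head c-atom $H$ becomes $\bot$ (falsity) if $I\not\models H$. Otherwise it becomes a new atom $\beta_H$, with the rules $a\leftarrow\beta_H$ for $a\in I\cap H_d$, $\bot\leftarrow a,\beta_H$ for $a\in H_d\setminus I$, and $\beta_H\leftarrow I\cap H_d$.
\end{enumerate}
$I$ is a {\em stable model} of $P$ if it results from a minimal model of $P^I$ by dropping the new atoms.
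\end{definition}

For non-disjunctive programs these are the stable models of Son et al.\ \cite[Theorem 6.2 and Corollary 6.3]{SYY09}.

\section{Representation of Constraint Atoms by Modules}
\label{sec-mod}

The rules for $\theta_A$ in Definition~\ref{def-gl} share no intermediate results. To permit sharing, we represent a c-atom by an acyclic program.

\begin{definition}
\label{def-mod}
A {\em module} over a set $D$ is a normal program whose heads lie outside $D$, and whose atoms outside $D$, called {\em internal}, can be ordered so that the head of each rule follows all internal atoms of its body.

Let $R\subseteq I\subseteq D$. An atom of $D$ {\em holds at} $(R,I)$ if it is in $R$. Recursively, an internal atom holds at $(R,I)$ if it heads a rule whose positive body atoms all hold at $(R,I)$ and none of whose negated atoms holds at $(I,I)$.
\end{definition}

Bodies are thus evaluated as in the logic of here-and-there \cite{LPV01}. By induction, an atom that holds at $(R,I)$ also holds at $(R',I)$ whenever $R\subseteq R'\subseteq I$.

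\begin{definition}
A module over $A_d$ with a designated internal atom $\theta$ {\em represents} $A$ if, for all $R\subseteq I\subseteq A_d$, $\theta$ holds at $(R,I)$ exactly when $R\models_IA$.
\end{definition}

\begin{example}
\label{ex-large}
{\rm
The rules $\theta\leftarrow W,\{\naf a:a\in A_d\setminus Z\}$, for $[W,Z]\in A_c^*$, represent $A$. They are the rules used in the translation of \cite[Lemma 7.1]{SYY09}. Let $n=3k$ and $A_c=\{S:k\le|S|\le2k\}$. The maximal intervals are those with $|W|=k$ and $|Z|=2k$, so there are
\[n!/(k!)^3=\Theta(3^n/n)=\Theta(m^{\log3}/\log m)\]
rules. This is the classical example of a function with many prime implicants \cite{DF59,CM78}. It shows that the inequality $|A_c^*|\le|A_c|$, left open in \cite{SYY09}, fails.

If instead $A_c=\{S:|S|\ge n/2\}$ and $I=A_d$, then Definition~\ref{def-gl} introduces $\Theta(2^n/\sqrt n)=\Theta(m/\sqrt{\log m})$ rules.
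}
\end{example}

\begin{theorem}
\label{th-main}
Let $A$ be a c-atom with $n$ atoms and $m$ admissible solutions.
\begin{enumerate}
\item[{\rm(1)}] $A$ is represented by a module with at most $3m$ rules.
\item[{\rm(2)}] $A$ is represented by a module with $O(2^{n/2})$ rules.
\item[{\rm(3)}] If $m\ge n\ge2$, then $A$ is represented by a module with $O(\sqrt{mn}\log^4m)$ rules and $O(mn\log^3m)$ occurrences of atoms. Given the list $A_c$, a randomized algorithm that never errs constructs this module in expected polynomial time.
\end{enumerate}
\end{theorem}

We identify subsets of $D$ with vectors in $\F^D$, so that $I(a)=1$ means $a\in I$. Parts (2) and (3) start from the {\em base module} over $D$, which has the following rules for each $a\in D$:
\[v_{a,0}\leftarrow\naf a.\qquad v_{a,1}\leftarrow\naf v_{a,0}.\qquad \at{fix}_a\leftarrow a.\qquad \at{fix}_a\leftarrow\naf a.\]
At $(R,I)$, the atom $v_{a,b}$ holds if and only if $I(a)=b$, and $\at{fix}_a$ holds if and only if $a$ is not free. A module can therefore use $I$ in any way, but it can use $R$ only monotonically.

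\section{A Characterization of Conditional Satisfaction by Hashing}
\label{sec-char}

In this section $m\ge n\ge2$, and we write
\[D=A_d,\qquad X=A_c,\qquad L=\lceil\log m\rceil,\qquad K=\lceil\sqrt{mn}\,\rceil,\qquad \ell=\lceil\log(2K)\rceil.\]
Thus $L\le n\le K\le m$, $2K\le2^\ell<4K$ and $\ell=O(L)$.

Let $Y$ be the set of vectors outside $X$ at Hamming distance one from a member of $X$. Then $|Y|\le mn$. An interval that meets $X$ lies inside $X$ precisely when it avoids $Y$. We cannot afford a rule for each member of $Y$, so we cover $Y$ by sets that can be tested many at a time.

\begin{definition}
A {\em frame} is a pair $(U,h)$, where $U\subseteq D$ and $h:\F^D\to\F^\ell$ is a linear map that ignores the coordinates in $U$. A {\em row} of this frame is a triple $\rho=(U,h,u)$ with $u\in\F^U$. For $t\in\F^\ell$, the {\em cell} $(\rho,t)$ is
\[\{x\in\F^D: x|_U=u,\ h(x)=t\}.\]
The cell is {\em forbidden} if it is disjoint from $X$.
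\end{definition}

A frame will cost about $K$ rules and a row only a few, up to logarithmic factors. We therefore need a cover in which many rows share a frame.

\begin{lemma}
\label{lem-cover}
There is a set $\mathcal R$ of $O(KL)$ rows, belonging to $O(L^3)$ frames, such that every member of $Y$ lies in a forbidden cell of a row in $\mathcal R$. Such a set can be found in expected polynomial time.
\end{lemma}

The two conditions defining a cell concern disjoint sets of coordinates. For this reason they can be checked separately on an interval.

\begin{theorem}
\label{th-char}
Let $\mathcal R$ be as in Lemma~\ref{lem-cover}, and let $R\subseteq I\subseteq D$. Then $R\models_IA$ if and only if $I\in X$ and every $\rho=(U,h,u)\in\mathcal R$ satisfies at least one of the following:
\begin{enumerate}
\item[{\rm(a)}] $I(a)\ne u(a)$ for some $a\in U$ that is not free in $[R,I]$;
\item[{\rm(b)}] $t\notin h([R,I])$ for every forbidden cell $(\rho,t)$.
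\end{enumerate}
\end{theorem}

The next three lemmas serve to express $I\in X$, condition (b) and condition (a) by rules.

\begin{lemma}
\label{lem-mem}
The base module can be extended by $O(K)$ rules, of total length $O(mn)$, so that an atom $\at{mem}$ holds at $(R,I)$ if and only if $I\in X$.
\end{lemma}

\begin{lemma}
\label{lem-image}
Let $h:\F^D\to\F^\ell$ be linear. The base module can be extended by $O(KL)$ rules, of total length $O(mn)$, so that for every $t\in\F^\ell$ an atom $\at{miss}_{h,t}$ holds at $(R,I)$ if and only if $t\notin h([R,I])$.
\end{lemma}

Written directly, condition (a) takes up to $n$ rules for each row. However, an interval inside $X$ has at most $L$ free atoms, and this allows coordinates to be tested in groups.

\begin{lemma}
\label{lem-tests}
There is a family $\mathcal T$ of $O(L^2)$ subsets of $D$ with the following property. If $R,I\in X$, $R\subseteq I$, $|I\setminus R|\le L$ and $a\in D\setminus(I\setminus R)$, then some $T\in\mathcal T$ contains $a$ and is disjoint from $I\setminus R$. Such a family can be found in expected polynomial time.
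\end{lemma}

The module for Theorem~\ref{th-main}(3) consists of the base module, the rules of Lemma~\ref{lem-mem}, the rules of Lemma~\ref{lem-image} for each frame used in $\mathcal R$, and the following rules, where $\rho=(U,h,u)$ ranges over $\mathcal R$ and $T$ over $\mathcal T$:
\begin{align}
\at{same}_{\rho,T}&\leftarrow\{v_{a,u(a)}:a\in T\cap U\}.\label{r-same}\\
\at{ok}_\rho&\leftarrow\{\at{fix}_a:a\in T\},\ \naf\at{same}_{\rho,T}.\label{r-a}\\
\at{ok}_\rho&\leftarrow\{\at{miss}_{h,t}:(\rho,t)\mbox{ is forbidden}\}.\label{r-b}\\
\theta&\leftarrow\at{mem},\ \{\at{ok}_\rho:\rho\in\mathcal R\}.\label{r-theta}
\end{align}

\section{Stable Models by the Standard Gelfond-Lifschitz Transformation}
\label{sec-GL}

We now show that any representing module can stand in for its c-atom, in heads as well as bodies.

\begin{definition}
Let $P$ be a disjunctive constraint program. For each c-atom $A$ of $P$, choose a module $\Pi_A$ representing $A$, with designated atom $\theta_A$. For each c-atom $H$ occurring in a head, take also a copy of the base module over $H_d$, with atoms $v^H_{a,b}$ and $\at{fix}^H_a$. All internal atoms are new, and no two modules share one.

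The ordinary program $tr(P)$ consists of these modules, the rules of $P$ with body c-atoms $A$ replaced by $\theta_A$ and head c-atoms $H$ by new atoms $\beta_H$, and the following rules for each head c-atom $H$, where $f$ is a new atom:
\begin{align}
a&\leftarrow\beta_H,\ v^H_{a,1}.\qquad(a\in H_d)\label{h1}\\
\beta_H&\leftarrow\theta_H,\ \{\at{fix}^H_a:a\in H_d\}.\label{h2}\\
f&\leftarrow\beta_H,\ \naf\theta_H,\ \naf f.\label{h3}
\end{align}
\end{definition}

If $P$ has no disjunction, $tr(P)$ is normal. For $I\subseteq At(P)$, let $\widehat I$ consist of $I$, the atoms $\beta_H$ with $I\models H$, and, for each module over a set $D$, its internal atoms that hold at $(I\cap D,I\cap D)$.

\begin{theorem}
\label{th-tr}
For every disjunctive constraint program $P$, the map $I\mapsto\widehat I$ is a bijection from the stable models of $P$ onto those of $tr(P)$. In particular, $I\subseteq At(P)$ is a stable model of $P$ if and only if $\widehat I$ is a minimal model of the standard transformation $tr(P)^{\widehat I}$.
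\end{theorem}

With the modules of Example~\ref{ex-large}, this extends \cite[Lemma 7.1]{SYY09} from basic to disjunctive constraint programs. With those of Theorem~\ref{th-main}, it gives the following bound.

\begin{corollary}
\label{cor-size}
The modules can be chosen so that $tr(P)$, and hence each $tr(P)^{\widehat I}$, has at most
\[|P|+\sum_A O\Bigl(|A_d|+\min\Bigl\{|A_c^*|,\ 2^{|A_d|/2},\ \sqrt{|A_c||A_d|}\,\log^4(|A_c|+1)\Bigr\}\Bigr)\]
rules, where $A$ ranges over the distinct c-atoms of $P$.
\end{corollary}

The bound in \cite[Corollary 5.5]{SYY09} corresponds to the first term of the minimum.

\section{Lower Bounds}
\label{sec-low}

The stable models of the program consisting of the single fact $A$ are the members of $A_c$. Part (2) below therefore limits every translation into normal programs that preserves stable models up to new atoms, whether or not it uses modules.

\begin{theorem}
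\label{th-lower}
Let $n\ge2$ and $1\le m\le2^{n-1}$. Put $b=m$ if $m\le n$, and $b=\sqrt{m(n-\log m)}$ otherwise. There is a c-atom $A$ with $n$ atoms and $m$ admissible solutions such that:
\begin{enumerate}
\item[{\rm(1)}] every module representing $A$ has $\Omega(b)$ rules;
\item[{\rm(2)}] every normal program whose stable models, restricted to $A_d$, form the family $A_c$ has $\Omega(b)$ rules;
\item[{\rm(3)}] part {\rm(2)} holds for ordinary disjunctive programs if the atoms outside $A_d$ are counted together with the rules.
\end{enumerate}
\end{theorem}

For $m\le n$ this matches Theorem~\ref{th-main}(1), and for $m=2^{n-1}$ it matches Theorem~\ref{th-main}(2). In between, $n\le(n-\log m)(1+\log m)$, so Theorem~\ref{th-main}(3) is within a factor $O(\log^{4.5}m)$ of the optimum.

A reduct in the style of Definition~\ref{def-gl} may choose its rules after seeing $I$. This does not lower the exponent.

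\begin{theorem}
\label{th-lower-red}
For each $n\ge2$ there is a c-atom $A$ with $n$ atoms, and with $A_c$ closed under supersets, that has the following property for $I=A_d$. Suppose $S$ is a normal program without negation and, for all $R\subseteq I$, the least model of $S\cup R$ contains the new atom $\theta$ exactly when $R\models_IA$. Then $S$ has $\Omega(2^{n/2}/n^{1/4})$ rules.
\end{theorem}

\section{Related Work}
\label{sec-rel}

The closest work is \cite{SYY09}, from which we take the semantics and the use of the atoms $\theta_A$ and $\beta_H$. Like the earlier {\em unfolding} approaches \cite{PDB03,SP07}, it lists intervals one by one. Compact rewritings are known for particular constraints, such as weight rules \cite{BGJ14} and, under a different semantics, the usual numerical aggregates \cite{AFG15}. They rely on arithmetic structure, and where they apply they can be far smaller than our worst-case bounds.

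Conditional satisfaction is one half of {\em hazard-free} evaluation \cite{IKL19}, in which a circuit must recognize that a function is constant on a subcube. A hazard-free circuit with $s$ gates of fan-in two yields a module with $O(s+n)$ rules, by using atoms for ``certainly true'' and ``certainly false'' at each gate. Jukna's bound of $O(2^n/n)$ gates \cite{Juk21} thus carries over to rules. Likewise, a decision tree for $A_c$ yields $O(mn)$ rules. We use these facts only for comparison.

Square-root savings from {\em unbounded fan-in} are well known for ordinary evaluation \cite{Dan96}. Theorem~\ref{th-main}(2) and Lemma~\ref{lem-mem} adapt the familiar device of arranging a table as a square. Krapivin, Przybocki and Subercaseaux \cite{KPS26} study the number of clauses in CNF encodings, also for functions with $m$ satisfying assignments, and prove the lower bound $\Omega(n+\sqrt{m(n-\log m)})$. Our lower bounds use the same kind of counting. A CNF encoding certifies that one point belongs to $A_c$. A module must decide, monotonically in $R$, whether a whole interval does, and the number of such intervals can be almost $m^{\log3}$. The new point of Theorem~\ref{th-main}(3) is that this costs at most a polylogarithmic factor more.

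Several standard ideas enter Section~\ref{sec-char}. The forbidden cells of a row act as a Bloom filter \cite{Blo70}. Lemma~\ref{lem-tests} is the usual random construction of a superimposed code, a notion due to Kautz and Singleton \cite{KS64}. Lemma~\ref{lem-image} combines linear duality with the butterfly network of the fast Walsh-Hadamard transform, evaluated with disjunctions (see \cite{JS13} for such networks).

\section{Conclusions and Future Work}
\label{sec-con}

The stable models of a disjunctive constraint program can be characterized by the standard Gelfond-Lifschitz transformation at a cost of $O(n+\sqrt{mn}\log^4(m+1))$ normal rules for each c-atom. For $n\le m\le2^{n-1}$, this is optimal in the worst case apart from a polylogarithmic factor.

We have not closed that last gap. We also do not know whether a square-root bound holds in terms of $|A_c^*|$, or in terms of the number of {\em inadmissible} sets, which would be useful for negated c-atoms. Finally, our savings concern the number of rules. Their effect on the running time of solvers remains to be examined.

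\appendix
\section{Proofs of Theorems and Lemmas}

\pf{Theorem~\ref{th-main}(1)}
Let $D=A_d$ and $X=A_c$. For each $S\in X$ take the following rules, in which $a$ ranges over $D\setminus S$:
\begin{align*}
\at{good}_S&\leftarrow S,\ \{\naf a:S\cup\{a\}\notin X\},\ \{\naf\at{bad}_{S\cup\{a\}}:S\cup\{a\}\in X\}.\\
\at{bad}_S&\leftarrow S,\ \naf\at{good}_S.\\
\theta&\leftarrow\at{good}_S.
\end{align*}
These form a module: order the atoms by decreasing $|S|$, with $\at{good}_S$ before $\at{bad}_S$ and $\theta$ last.

We claim that $\at{good}_S$ holds at $(R,I)$ if and only if $S\subseteq R$ and $[S,I]\subseteq X$. Assume the claim for all larger sets $S'\in X$. Then $\at{bad}_{S'}$ holds at $(I,I)$ if and only if $S'\subseteq I$ and $[S',I]\not\subseteq X$. The positive body of the first rule says $S\subseteq R$. Given this, its negative body says that $[S\cup\{a\},I]\subseteq X$ for every $a\in I\setminus S$. These intervals and the point $S\in X$ make up $[S,I]$, which proves the claim.

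Hence $\theta$ holds if and only if $[S,I]\subseteq X$ for some $S\subseteq R$, that is, if and only if $[R,I]\subseteq X$. \qed

\pf{Theorem~\ref{th-main}(2)}
Split $D$ into ordered sets $D_1$ and $D_2$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Then $[R,I]=Q_1\times Q_2$, where $Q_j$ is the projection to $D_j$. Start from the base module. For each $j\in\{1,2\}$, each binary word $u$ shorter than $|D_j|$ and each bit $b$, let $a$ be atom number $|u|+1$ of $D_j$, and add
\[\at{out}^j_{ub}\leftarrow\at{out}^j_u.\qquad\at{out}^j_{ub}\leftarrow\at{fix}_a,\ v_{a,1-b}.\]
The atom for the empty word has no rule. By induction, $\at{out}^j_u$ holds if and only if no member of $Q_j$ begins with $u$. Now add, for $u\in\F^{D_1}$,
\[\at{ok}_u\leftarrow\at{out}^1_u.\qquad\at{ok}_u\leftarrow\{\at{out}^2_w:w\in\F^{D_2},\ (u,w)\notin X\}.\]
Finally add $\theta\leftarrow\{\at{ok}_u:u\in\F^{D_1}\}$. Then $\theta$ holds if and only if $(u,w)\in X$ for all $u\in Q_1$ and $w\in Q_2$. There are $O(n+2^{n/2})=O(2^{n/2})$ rules. \qed

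\medskip
Part (3) is proved after the results of Section~\ref{sec-char}, whose notation we now use.

\pf{Lemma~\ref{lem-cover}}
Fix a linear order on $Y$. Put
\[\lambda=\lceil\ln(8(m+m^2))\rceil,\qquad N=n\lambda,\qquad q=1+\frac1{8\lambda}.\]
Let $G$ consist of $0$, $N$ and the numbers $\lfloor q^j\rfloor\le N$ with $j\ge0$. Then $|G|=O(\lambda\log N)=O(L^2)$. For an integer $0\le c\le N$, let $s(c)$ be the least member of $G$ that is at least $c$. We have
\begin{equation}
\label{eq-grid}
s(c)-c\le\frac c{8\lambda}.
\end{equation}
This is clear for $c=0$. For $c\ge1$, the least $j$ with $q^j\ge c$ satisfies $c\le\lfloor q^j\rfloor\le qc$.

{\em One trial.} Draw $a_1,\dots,a_N$ independently and uniformly from $D$, and let $U_i=\{a_1,\dots,a_i\}$. For each $s\in G$, choose a uniformly random linear map $h_s:\F^D\to\F^\ell$ that ignores $U_s$. The frames of the trial are the pairs $(U_s,h_s)$.

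For $u\in\F^{U_i}$, call $(i,u)$ {\em heavy} if more than $K$ members of $X$ extend $u$. Call $(c,u)$ {\em critical} if it is not heavy and either $c=0$ or $(c-1,u|_{U_{c-1}})$ is heavy. For each $i$ there are at most $m/K$ heavy pairs. A critical pair with $c\ge1$ requires $U_c\ne U_{c-1}$, which happens for at most $n$ values of $c$. So there are at most $1+2nm/K\le1+2K$ critical pairs.

For each critical pair $(c,u)$ such that some member of $Y$ extends $u$, let $z$ be the first such member, and list the row
\[\bigl(U_{s(c)},\ h_{s(c)},\ z|_{U_{s(c)}}\bigr).\]
A trial thus lists $O(K)$ rows in $O(L^2)$ frames.

{\em The chance of covering a fixed $y\in Y$.} Write $d$ for Hamming distance. Let $B$ be the event that, for some $x\in X\cup Y$ and some $i\le N$, the vector $x$ agrees with $y$ on $U_i$ and $i\cdot d(x,y)\ge n\lambda$. For a given $x\ne y$ it is enough to consider the least $i$ satisfying the inequality. Agreement on that $U_i$ has probability $(1-d(x,y)/n)^i\le e^{-\lambda}$. Since $|X\cup Y|\le m+m^2$, we get $\Pr[B]\le1/8$.

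Let $c$ be the least $i\le N$ for which $(i,y|_{U_i})$ is not heavy, if there is one. In that case $(c,y|_{U_c})$ is critical and $y$ extends it, so a vector $z$ was chosen for it. Let $E$ be the event that $c$ exists and $c\cdot d(z,y)<n\lambda$.

If $B$ does not occur, no member of $X$ agrees with $y$ on $U_N$, so $c$ exists. Moreover $z$ agrees with $y$ on $U_c$, so $E$ occurs. Hence $\Pr[E]\ge7/8$.

The index $c$ is a stopping time, and $a_1,\dots,a_c$ determine both $z$ and whether $E$ occurs. Condition on any such initial sequence for which $E$ occurs. The later draws are still independent and uniform. By (\ref{eq-grid}), the probability that $y$ and $z$ differ at one of $a_{c+1},\dots,a_{s(c)}$ is at most
\[\frac c{8\lambda}\cdot\frac{d(z,y)}n\le\frac18.\]
So, with probability at least $(7/8)^2$, the row $\rho=(U_s,h_s,y|_{U_s})$ with $s=s(c)$ is listed.

Condition now on any full sequence $a_1,\dots,a_N$ for which this is so. Since $U_c\subseteq U_s$, at most $K$ members of $X$ agree with $y$ on $U_s$. Each of them differs from $y$ outside $U_s$, because $y\notin X$. Each therefore has the same image as $y$ under $h_s$ with probability $2^{-\ell}\le1/(2K)$. Thus the cell $(\rho,h_s(y))$, which contains $y$, is forbidden with probability at least $1/2$. Altogether a trial covers $y$ with probability at least $49/128>1/3$.

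{\em Repetition.} Let $\mathcal R$ be the union of the lists from $\lceil3\ln(2m^2)\rceil=O(L)$ independent trials. It has $O(KL)$ rows in $O(L^3)$ frames. The probability that some member of $Y$ is left uncovered is at most $|Y|/(2m^2)\le1/2$. Coverage can be checked in polynomial time from the lists $X$ and $Y$, so we repeat the procedure until it succeeds. \qed

\pf{Theorem~\ref{th-char}}
Let $Q=[R,I]$. Condition (a) says exactly that no member of $Q$ restricts to $u$ on $U$.

($\Longrightarrow$) Suppose $Q\subseteq X$. Then $I\in X$. Let $\rho=(U,h,u)$ violate (a), and let $x\in Q$. As $Q$ is a product over the coordinates, the vector $x'$ equal to $u$ on $U$ and to $x$ elsewhere belongs to $Q$, and hence to $X$. Since $h$ ignores $U$, $x'$ lies in the cell $(\rho,h(x))$. This cell is therefore not forbidden, and (b) follows.

($\Longleftarrow$) Suppose $I\in X$ but $Q\not\subseteq X$. Walk inside $Q$ from $I$ to a point outside $X$, changing one coordinate at a time. The first point $y$ outside $X$ belongs to $Y$, so it lies in a forbidden cell of some $\rho\in\mathcal R$. As $y\in Q$, this row violates both (a) and (b). \qed

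\pf{Lemma~\ref{lem-mem}}
Order $D$, and order $\F^D$ lexicographically. Split $X$ into $g=\lceil\sqrt{m/n}\,\rceil$ nonempty consecutive blocks, each of size at most $\lceil m/g\rceil\le K$. Write block $i$ in increasing order as $x_{i,1},\dots,x_{i,K}$, repeating its last member if needed.

For $i\le g$, define an atom $\at{ge}_i$ expressing $I\ge x_{i,1}$. This takes at most $n+1$ rules whose bodies consist of atoms $v_{a,b}$: one for equality, and one for each possible position of the first difference. The atom $\at{ge}_{g+1}$ has no rule. Add
\begin{align*}
\at{bit}_{i,a,b}&\leftarrow\at{ge}_i,\ \naf\at{ge}_{i+1},\ v_{a,b}.&&(i\le g,\ a\in D,\ b\in\F)\\
\at{mem}&\leftarrow\at{ge}_1,\ \{\naf\at{bit}_{i,a,1-x_{i,j}(a)}:i\le g,\ a\in D\}.&&(j\le K)
\end{align*}
Whether these atoms hold depends only on $I$. If $I<x_{1,1}$, then $I\notin X$ and $\at{mem}$ fails. Otherwise there is exactly one $i$ for which $\at{ge}_i$ holds and $\at{ge}_{i+1}$ fails, and $I$ can belong only to block $i$. The body of the $j$th rule for $\at{mem}$ then holds if and only if $I=x_{i,j}$.

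Since $gn\le2K$, there are $O(K)$ rules, each of length $O(K)$. \qed

\pf{Lemma~\ref{lem-image}}
Write $h_a=h(\{a\})$. Then $h([R,I])=h(I)+\mathrm{span}\{h_a:a\in I\setminus R\}$. Call $w\in\F^\ell$ {\em orthogonal} if $w\cdot h_a=0$ for every free $a$. By linear duality,
\begin{equation}
\label{eq-dual}
t\notin h([R,I])\iff w\cdot(t+h(I))=1\mbox{ for some orthogonal }w.
\end{equation}
Below, arithmetic on bits is in $\F$, and all new atoms are specific to $h$.

First we compute $h(I)$. List $D$ as $d_1,\dots,d_n$. For $1\le j\le\ell$, take the fact $p_{j,0,0}$ and the rules
\[p_{j,i,\,b+\gamma(h_{d_i})_j}\leftarrow p_{j,i-1,b},\ v_{d_i,\gamma}.\qquad(1\le i\le n;\ b,\gamma\in\F)\]
Then $p_{j,n,\gamma}$ holds if and only if $h(I)_j=\gamma$.

Next, for each $w\in\F^\ell$ take the rule
\[z_{0,w,0}\leftarrow\{\at{fix}_a:w\cdot h_a=1\}.\]
Its head holds if and only if $w$ is orthogonal. The atoms $z_{0,w,1}$ have no rules.

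Finally, let $w[j{:=}\tau]$ be $w$ with its $j$th coordinate replaced by $\tau$. For $1\le j\le\ell$, $w\in\F^\ell$ and $b,\gamma,\tau\in\F$, take
\[z_{j,\ w[j:=\tau],\ b+w_j(\tau+\gamma)}\leftarrow z_{j-1,w,b},\ p_{j,n,\gamma}.\]
Step $j$ replaces $w_j$ by a bit $t_j$ and adds $w_j(t_j+h(I)_j)$ to the last subscript. By induction on $j$, the atom $z_{j,(t_1,\dots,t_j,w_{j+1},\dots,w_\ell),b}$ therefore holds if and only if there are $w_1,\dots,w_j$ such that $(w_1,\dots,w_\ell)$ is orthogonal and
\[\sum_{i\le j}w_i\,(t_i+h(I)_i)=b.\]
By (\ref{eq-dual}), $z_{\ell,t,1}$ serves as $\at{miss}_{h,t}$.

There are $O(\ell n+\ell2^\ell)=O(KL)$ rules. The $2^\ell$ rules for the atoms $z_{0,w,0}$ have length $O(n)$, and the others have constant length. The total length is $O(Kn+KL)=O(mn)$. \qed

\pf{Lemma~\ref{lem-tests}}
There are at most $m^2n\le m^3$ triples $(R,I,a)$ to serve. Form $T$ by including each atom independently with probability $1/(L+1)$. It serves a given triple with probability at least
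\[\frac1{L+1}\Bigl(1-\frac1{L+1}\Bigr)^L\ge\frac1{e(L+1)}.\]
Hence $\lceil e(L+1)\ln(2m^3)\rceil=O(L^2)$ independent sets serve all triples with probability at least $1/2$. This can be checked in polynomial time, and we repeat until it holds. \qed

\pf{Theorem~\ref{th-main}(3)}
The program described at the end of Section~\ref{sec-char} is a module, with its internal atoms in the order of their introduction. Fix $R\subseteq I\subseteq D$.

By Lemma~\ref{lem-image}, the body of (\ref{r-b}) holds if and only if $\rho$ satisfies condition (b) of Theorem~\ref{th-char}. The body of (\ref{r-a}) holds if and only if $T$ contains no free atom and $I$ differs from $u$ somewhere on $T\cap U$. This implies condition (a). So if $\theta$ holds, Lemma~\ref{lem-mem} and Theorem~\ref{th-char} give $R\models_IA$.

Conversely, suppose $R\models_IA$. Then $R,I\in X$ and $2^{|I\setminus R|}\le m$, so $\at{mem}$ holds and Lemma~\ref{lem-tests} applies. Each row $\rho$ satisfies (a) or (b). In case (b), rule (\ref{r-b}) yields $\at{ok}_\rho$. In case (a), let $a$ be a witness, and choose $T\in\mathcal T$ that contains $a$ and no free atom. Then (\ref{r-a}) yields $\at{ok}_\rho$. Thus $\theta$ holds.

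The sizes of the parts are as follows.
\begin{center}
\begin{tabular}{lll}
Part & Rules & Total length\\ \hline
Base module and Lemma~\ref{lem-mem} & $O(K)$ & $O(mn)$\\
Lemma~\ref{lem-image}, for $O(L^3)$ frames & $O(KL^4)$ & $O(mnL^3)$\\
(\ref{r-same})--(\ref{r-theta}), for $O(KL)$ rows & $O(KL^3)$ & $O(KL(nL^2+K))$
\end{tabular}
\end{center}
Since $K\le m$ and $K^2=O(mn)$, the last length is $O(mnL^3)$. Once $\mathcal R$ and $\mathcal T$ have been found and verified, all rules can be written down in polynomial time. \qed

\pf{Theorem~\ref{th-tr}}
By minimality, stable models of $P$ are subsets of $At(P)$. Let $J\subseteq I\subseteq At(P)$. Say that $J$ {\em activates} a rule of $P$ if the ordinary positive body atoms are in $J$, the negated atoms are outside $I$, and $J\models_IA$ for each body c-atom $A$. Call $J$ {\em $I$-closed} if the head of each rule it activates contains an ordinary atom of $J$, or a c-atom $H$ with $I\models H$ and $I\cap H_d\subseteq J$. We show that stability on each side is equivalent to
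\begin{quote}
$(*)$\quad $I$ is $I$-closed, and no proper subset of $I$ is.
\end{quote}
In either transformed program, we call the rules obtained from rules of $P$ the {\em main rules}.

{\em Step 1: $I$ is a stable model of $P$ if and only if $(*)$ holds.}
For $J\subseteq I$, let $E(J)$ consist of $J$, the atoms $\theta_A$ of $P^I$ with $J\models_IA$, and the atoms $\beta_H$ of $P^I$ with $I\cap H_d\subseteq J$. The map $E$ preserves inclusion. By (\ref{eq-sat}) and $J\subseteq I$, the set $E(J)$ satisfies all rules added in Definition~\ref{def-gl}. A deleted rule is never activated, since $J\models_IA$ implies $I\models A$. Hence $E(J)$ is a model of $P^I$ if and only if $J$ is $I$-closed.

Let $N$ be a model of $P^I$ that leaves a set $J\subseteq I$ when the new atoms are dropped. The added rules force $E(J)\subseteq N$. They also force each $\beta_H$ of $P^I$ to be in $N$ exactly when it is in $E(J)$. So no atom of $N\setminus E(J)$ occurs in the head of a main rule, and $E(J)$ is a model as well.

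It follows that the only possible minimal model leaving $I$ is $E(I)$, and that it is a minimal model exactly when $(*)$ holds.

{\em Step 2: every stable model $M$ of $tr(P)$ equals $\widehat I$, where $I=M\cap At(P)$.}
An internal atom occurs in heads only in the normal rules of its own module. It is therefore in $M$ if and only if the body of one of these rules is true in $M$. By induction along the order of each module, $M$ and $\widehat I$ contain the same internal atoms. In particular, all atoms $\at{fix}^H_a$ are in $M$, and $\theta_H\in M$ if and only if $I\models H$. Every rule for $f$ contains $\naf f$, so $f\notin M$. Rules (\ref{h2}) and (\ref{h3}) now show that $\beta_H\in M$ if and only if $I\models H$.

{\em Step 3: $\widehat I$ is a stable model of $tr(P)$ if and only if $(*)$ holds.}
Put $S=tr(P)^{\widehat I}$. For $J\subseteq I$, let $F(J)$ consist of $J$, the atoms $\beta_H$ with $I\models H$ and $I\cap H_d\subseteq J$, and, for each module over a set $D$, its internal atoms that hold at $(J\cap D,I\cap D)$. The map $F$ preserves inclusion, and $F(I)=\widehat I$.

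By Definition~\ref{def-mod}, $F(J)$ satisfies the rules of $S$ that come from modules. It satisfies (\ref{h1}), because $\beta_H\in F(J)$ implies $I\cap H_d\subseteq J$. It satisfies (\ref{h2}), whose body implies $I\models H$ and $I\cap H_d\subseteq J$. Rule (\ref{h3}) contributes to $S$ only if $I\not\models H$, and then $\beta_H\notin F(J)$. Finally, $\theta_A\in F(J)$ if and only if $J\models_IA$. Hence $F(J)$ is a model of $S$ if and only if $J$ is $I$-closed.

Let $N\subseteq\widehat I$ be a model of $S$, and put $J=N\cap At(P)$. By induction along each module, $N$ contains the internal atoms of $F(J)$. If $\beta_H\in F(J)$, the body of (\ref{h2}) lies in $F(J)$ and so in $N$, whence $\beta_H\in N$. Conversely, if $\beta_H\in N$, then $I\models H$ because $N\subseteq\widehat I$, and (\ref{h1}) gives $I\cap H_d\subseteq J$. So $\beta_H\in F(J)$.

Thus $F(J)\subseteq N$, and the difference consists of internal atoms. These do not occur in the heads of main rules, so $F(J)$ is a model of $S$. Consequently $\widehat I$ is a minimal model of $S$ exactly when $(*)$ holds.

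The three steps, together with $\widehat I\cap At(P)=I$, prove the theorem. \qed

\pf{Corollary~\ref{cor-size}}
For each $A$, choose the smallest of the modules given by Example~\ref{ex-large} and Theorem~\ref{th-main}. If part (3) of that theorem does not apply, then $|A_c|<|A_d|$ or $|A_d|=1$, and part (1) gives $O(|A_d|)$ rules. A head c-atom $H$ needs $5|H_d|+2$ further rules. The standard transformation adds none. \qed

\pf{Theorem~\ref{th-lower}}
Fix a domain $D$ of size $n$. In a module or a normal program, an atom outside $D$ that heads no rule can be eliminated: delete the rules in which it occurs positively, and delete its negative occurrences. This affects neither Definition~\ref{def-mod} nor the stable models. So in all three cases, a program of cost at most $r$ may be taken to have at most $r$ rules over $D\cup\{q_1,\dots,q_r\}$, with $\theta=q_1$ in case (1).

Let $r$ be least such that every c-atom on $D$ with $m$ solutions has a program of cost at most $r$ of at least one of the three kinds. Clearly $r\ge1$. A rule is determined by three sets of atoms, so there are at most $(8^{n+r}+1)^r$ programs to consider. Each accounts for at most two c-atoms, one as a module and one through its stable models. Hence
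\[2^{4r(n+r)}\ \ge\ 2\,(8^{n+r}+1)^r\ \ge\ \binom{2^n}m\ \ge\ 2^{\eta},\qquad\mbox{where }\eta=m(n-\log m).\]
Considering $r\le n$ and $r\ge n$ separately gives
\begin{equation}
\label{eq-count}
r\ge\min\Bigl\{\frac\eta{8n},\ \sqrt{\eta/8}\Bigr\}.
\end{equation}

If $m\le n$, then $\eta\ge mn/3$, and $r=\Omega(m)$. Suppose $m>n$. If $m\le2^{n/2}$, then $\eta\ge n^2/2$, and otherwise $\eta\ge m>2^{n/2}$. In both cases $\eta=\Omega(n^2)$, so (\ref{eq-count}) gives $r=\Omega(\sqrt\eta)$.

By the choice of $r$, some c-atom has no program of any of the three kinds with cost below $r$. \qed

\pf{Theorem~\ref{th-lower-red}}
Distinct nonempty families of $\lfloor n/2\rfloor$-element subsets of $D$ have distinct upward closures. This gives at least $2^\eta$ c-atoms, where $\eta=\binom n{\lfloor n/2\rfloor}-1=\Theta(2^n/\sqrt n)$. For each of them, $R\models_DA$ if and only if $R\in A_c$. A program $S$ as in the statement therefore determines $A$.

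If $r$ rules suffice for all these c-atoms, the count in the preceding proof gives (\ref{eq-count}) with this $\eta$. Since $\eta=\Omega(n^2)$, we obtain $r=\Omega(\sqrt\eta)=\Omega(2^{n/2}/n^{1/4})$. \qed

\end{document}
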